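# Best-Case Convergence Rates of Stable Fixed-Step Methods for Convex Functions Without a Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birge, Qi, and Wei showed that the function values of certain descent methods cannot converge geometrically if the iterates are unbounded. We determine how far this bound can be improved and extended. Given a positive nonincreasing sequence $\{\varepsilon_k\}$, we ask whether $f(x_k)-\inf f\le\varepsilon_k$ can hold for all $k$ when the convex function $f$ has no minimizer. This is possible: (i) for their descent methods, with bounded steps and an exact descent inequality, if and only if $\sum\sqrt{\varepsilon_k/k}=\infty$, (ii) for Nesterov's method if and only if $\sum\sqrt{\varepsilon_k}=\infty$, and (iii) for some stable fixed-step first-order method if and only if $\sum k\sqrt{\varepsilon_k}=\infty$. In (ii) and (iii), $f$ has a 1-Lipschitz gradient and the $x_k$ are the points where it is evaluated. Stability means that the iterates remain bounded, with a dimension-free constant, whenever a minimizer exists. The lower bound in (iii) holds on every such function without a minimizer, in every dimension. It is attained in one variable by methods that also have an $O(1/k^2)$ worst-case guarantee. We give sharp bounds on the growth of $\|x_k\|$ as well.

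**Key Words.** Convex minimization, Unattained infimum, Lower bound, Fixed-step method, Convergence rate.

**AMS Classification.** 90C25, 90C60, 65K05.

## 1. Introduction

A convex function that is bounded below need not attain its infimum $f^*$, and its minimizing sequences are then unbounded. The proximal point algorithm was analyzed in this situation in [8], [1], and accelerated methods in [4]. The function values can converge arbitrarily slowly [14]. Birge, Qi, and Wei [5] found a restriction in the other direction. Their Theorem 3.2 and its proof show that, for a model descent algorithm with bounded stepsizes, an unbounded run with bounded function values has two properties:

- $\sum_k\sqrt{f(x_k)-f^*}=\infty$, so the convergence is not geometric.
- The sequence $\{\|x_k\|^2/k\}$ is bounded.

The first property is a *best-case* bound. The classical lower bounds [12], [2] exhibit a difficult function for each number of iterations, whereas this one applies to every function on which the iterates escape. Its proof rests on a descent inequality, which faster methods do not satisfy.

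We prove a best-case bound for all first-order methods with prescribed coefficients that keep their iterates bounded on solvable problems. No descent property or sign condition is required. We then construct examples showing that the bound is exact.

Let $\mathcal F_n$ be the set of differentiable convex functions on $\mathbb R^n$ with a 1-Lipschitz gradient. For a sequence $\{x_k\}$, write $g_k=\nabla f(x_k)$ and $r_k=\max_{i\le k}\|x_i-x_0\|$. A *rate* is a positive nonincreasing sequence indexed by $k\ge0$. We study the fixed-step methods of [7].

**Algorithm 1.** Fix real numbers $h_{k,i}$, $0\le i<k<\infty$, independent of $n$, $f$, and $x_0$. Given $f\in\mathcal F_n$ and $x_0\in\mathbb R^n$, set
$$x_k=x_0-\sum_{i=0}^{k-1}h_{k,i}\,g_i,\qquad k\ge1. \tag{1.1}$$

We call the method *stable* with constant $C\ge1$ if
$$\|x_k-x_0\|\le C\|x^*-x_0\|, \tag{1.2}$$
and *order-optimal* with constant $D>0$ if
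$$f(x_k)-f^*\le D\|x^*-x_0\|^2/(k+1)^2. \tag{1.3}$$
In each definition the inequality must hold for all $n$, $k$, $x_0$, all $f\in\mathcal F_n$ having a minimizer, and all minimizers $x^*$. The gradient method with steps in $[0,2]$ and Nesterov's method [13] are stable. By Lemma 2.2, so is every fixed-step method whose iterates converge weakly on all solvable problems in Hilbert space.

The table summarizes our results for functions bounded below. The middle column gives the necessary and sufficient condition for a rate $\{\varepsilon_k\}$ to bound $f(x_k)-f^*$ along some run on some function without a minimizer. In the last two rows $f\in\mathcal F_n$.

| Methods | Attainable rates | Sharp growth bound |
|---|---|---|
| Descent methods satisfying (4.1) | $\sum\sqrt{\varepsilon_k/k}=\infty$ | $\sum r_k^2/k^2<\infty$ |
| Nesterov's method | $\sum\sqrt{\varepsilon_k}=\infty$ | $\sum r_k^2/k^3<\infty$ |
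| Stable fixed-step methods | $\sum k\sqrt{\varepsilon_k}=\infty$ | $\sum r_k^2/k^3<\infty$ |

Thus $k^{-p}(\log k)^{-2}$ is attainable and $k^{-p}(\log k)^{-2-\delta}$, $\delta>0$, is not, with $p=1,2,4$ respectively. The series in [5] turns out to be the exact test for Nesterov's method.

The last row is our main result, and we know of no earlier bound of this kind. The closest work is that of Siegel and Wojtowytsch [14], who relate the length of a gradient flow curve to the decay of its values and identify the scale $1/(t\log^2t)$. The first row is essentially a discrete counterpart of their computation and is included for comparison.

Section 2 contains the lower bounds and Section 3 the matching examples. Section 4 treats descent methods, momentum methods, and logistic regression.

## 2. Lower Bounds

For $f\in\mathcal F_n$, put
$$x^+=x-\nabla f(x),\qquad f^+(x)=f(x)-\tfrac12\|\nabla f(x)\|^2 .$$
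The standard inequality $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac12\|\nabla f(y)-\nabla f(x)\|^2$ becomes
$$f^+(y)\ge f^+(x)+\langle\nabla f(x),y^+-x^+\rangle. \tag{2.1}$$
We also have $f^+(x)\ge f(x^+)\ge f^*$. The map $x\mapsto x^+$ is nonexpansive, so
$$\|x_i^+-x_0\|\le r_k+\|g_0\|,\qquad i\le k. \tag{2.2}$$

The *envelope* of a proper lower-semicontinuous convex function $\varphi$ is its Moreau–Yosida regularization $f(x)=\min_y\{\varphi(y)+\frac12\|y-x\|^2\}$. It belongs to $\mathcal F_n$ and has the same infimum and minimizers as $\varphi$. Moreover,
$$g\in\partial\varphi(y),\quad x=y+g\quad\Longrightarrow\quad \nabla f(x)=g,\quad x^+=y,\quad f^+(x)=\varphi(y). \tag{2.3}$$

We need the following case of the interpolation theorem of Taylor, Hendrickx, and Glineur.

**Lemma 2.1** (see [15]). *Let $f\in\mathcal F_n$, $x_0,\dots,x_k,z\in\mathbb R^n$, and $c\in\mathbb R$ satisfy*
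$$f^+(x_i)+\langle g_i,z-x_i^+\rangle\le c\le f^+(x_i),\qquad 0\le i\le k.$$
*Then some $\tilde f\in\mathcal F_n$ has the same values and gradients as $f$ at $x_0,\dots,x_k$ and attains its minimum value $c$ at $z$.*

*Proof.* Let $\varphi$ be the maximum of the constant $c$ and the affine functions $f^+(x_i)+\langle g_i,\cdot-x_i^+\rangle$. By (2.1) and the hypothesis, $\varphi(x_i^+)=f^+(x_i)$, $g_i\in\partial\varphi(x_i^+)$, and $\varphi(z)=c=\min\varphi$. By (2.3), the envelope of $\varphi$ has the required properties. □

The next lemma shows that the uniform constant in (1.2) follows from a qualitative assumption.

**Lemma 2.2.** *Suppose that (1.1) produces bounded iterates, from every starting point, for every convex function on $\ell^2$ that has a 1-Lipschitz gradient and a minimizer. Then the method is stable.*

*Proof.* Otherwise, after translations, there are $f_j\in\mathcal F_{n_j}$ with $\min f_j=f_j(0)=0$ and starting points $y_j\ne0$ from which some iterate moves farther than $4^j\|y_j\|$. Replacing $f_j$ by $t^2f_j(\cdot/t)$ and $y_j$ by $ty_j$ multiplies all iterates by $t$. We may therefore assume that $\|y_j\|=2^{-j}$.

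Since $0\le f_j\le\frac12\|\cdot\|^2$, the separable sum of the $f_j$ is finite on the Hilbert sum of the spaces $\mathbb R^{n_j}$. It is convex, has a 1-Lipschitz gradient, and is minimized at $0$. The method acts separately on each block, so its iterates from $(y_j)_j$ are unbounded. This is a contradiction. □

The main step is to extend (1.2) to a point $z$ that satisfies the hypothesis of Lemma 2.1 only approximately. We absorb the errors in additional variables, one for each time horizon.

**Lemma 2.3.** *Let Algorithm 1 be stable with constant $C$, and let $f\in\mathcal F_n$. Fix $k$ and put $c=\min_{i\le k}f^+(x_i)$. Suppose that $z\in\mathbb R^n$ and $\eta_0\ge\dots\ge\eta_k\ge0$ satisfy*
$$f^+(x_i)+\langle g_i,z-x_i^+\rangle\le c+\eta_i,\qquad 0\le i\le k. \tag{2.4}$$
*Then*
$$r_k^2\le C^2\|z-x_0\|^2+8C^3\sum_{i=0}^k(2i+1)\eta_i. \tag{2.5}$$

*Proof.* Let $\Lambda_i=\sum_{l<i}h_{i,l}$, with $\Lambda_0=0$. We first bound $\Lambda_i$ by the usual polynomial argument (compare [2]). Apply the method to $\frac\mu2(x-1)^2$, $0\le\mu\le1$, starting at $0$. The $i$th iterate is a polynomial $q_i(\mu)$ of degree at most $i$, with $q_i(0)=0$ and $q_i'(0)=\Lambda_i$. By (1.2), $|q_i|\le C$ on $[0,1]$. Markov's inequality states that $\max_{[0,1]}|q'|\le2i^2\max_{[0,1]}|q|$ for polynomials of degree at most $i$. Hence
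$$|\Lambda_i|\le2Ci^2. \tag{2.6}$$

Set $\eta_{k+1}=0$. For $0\le j\le k$, define
$$M_j=2C(j+1)^2,\qquad \delta_j=\sqrt{(\eta_j-\eta_{j+1})/M_j},\qquad b_j=M_j\delta_j,$$
and let $\psi_j\in\mathcal F_1$ be the envelope of $\xi\mapsto\delta_j\max\{0,b_j-\xi\}$. This function is nonincreasing and attains its minimum value $0$ at $b_j$. Its derivative equals $-\delta_j$ on $(-\infty,b_j-\delta_j]$.

Let $\{\xi_{j,i}\}_i$ be the iterates of the method on $\psi_j$, starting at $0$. By (2.6), $\Lambda_i\le M_j-1$ for $i\le j$. Induction on $i$ therefore gives $\xi_{j,i}=\Lambda_i\delta_j$ and $\psi_j'(\xi_{j,i})=-\delta_j$ for $i\le j$. Applying (2.1) to $\psi_j$ with $y=b_j$, we obtain
$$\psi_j^+(\xi_{j,i})+\psi_j'(\xi_{j,i})(2b_j-\xi_{j,i}^+)\le b_j\psi_j'(\xi_{j,i})\le
\begin{cases}-(\eta_j-\eta_{j+1}),& i\le j,\\ 0,& i>j.\end{cases} \tag{2.7}$$

Now consider
$$\Phi(x,\xi_0,\dots,\xi_k)=f(x)+\sum_{j=0}^k\psi_j(\xi_j),\qquad Z=(z,2b_0,\dots,2b_k).$$
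We have $\Phi\in\mathcal F_{n+k+1}$, and its iterates from $X_0=(x_0,0)$ are $X_i=(x_i,\xi_{0,i},\dots,\xi_{k,i})$. Add (2.4) to the sum of (2.7) over $j$, and recall that $\psi_j^+\ge0$. This gives
$$\Phi^+(X_i)+\langle\nabla\Phi(X_i),Z-X_i^+\rangle\le c\le\Phi^+(X_i),\qquad i\le k.$$
By Lemma 2.1, $X_0,\dots,X_k$ are also the iterates of the method on a function in $\mathcal F_{n+k+1}$ that is minimized at $Z$. Stability yields
$$r_k^2\le C^2\|Z-X_0\|^2=C^2\|z-x_0\|^2+4C^2\sum_{j=0}^kM_j(\eta_j-\eta_{j+1}).$$
Summation by parts gives (2.5). □

**Theorem 2.1.** *Let Algorithm 1 be stable with constant $C$, and let $f\in\mathcal F_n$ and $x_0$ be arbitrary.*

(i) *If $\{\gamma_k\}$ is a rate and $\|g_k\|\le\gamma_k$ for all $k$, then*
$$r_k\le9C^3\sum_{i=0}^k(2i+1)\gamma_i. \tag{2.8}$$
*If, in addition, $f$ has no minimizer, then $\sum k\gamma_k=\infty$.*

(ii) *If $f$ has no minimizer, $\{\varepsilon_k\}$ is a rate, and $f(x_k)-f^*\le\varepsilon_k$ for all $k$, then $\sum k\sqrt{\varepsilon_k}=\infty$.*

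*Proof.* (i) Choose $l\le k$ with $f^+(x_l)=c:=\min_{i\le k}f^+(x_i)$. By (2.1) and (2.2), for $i\le k$,
$$f^+(x_i)+\langle g_i,x_0-x_i^+\rangle\le c+\langle g_i,x_0-x_l^+\rangle\le c+\gamma_i(r_k+\gamma_0).$$
Thus Lemma 2.3 applies with $z=x_0$ and $\eta_i=\gamma_i(r_k+\gamma_0)$. Writing $S$ for the sum in (2.8), we get
$$r_k^2\le8C^3S(r_k+\gamma_0).$$
If $r_k>9C^3S$, then $\gamma_0\le S<r_k/9$, and so $r_k\le\frac{80}9C^3S$. This contradiction proves (2.8).

If $\sum k\gamma_k<\infty$, then $\{x_k\}$ is bounded and $g_k\to0$. Any accumulation point then minimizes $f$.

(ii) Since $f^+(x_k)\ge f^*$, we may take $\gamma_k=\sqrt{2\varepsilon_k}$ in (i). □

Lemma 2.3 also controls the speed of escape. For $\lambda>0$, let
$$p(\lambda)=\operatorname*{argmin}_x\Big\{f(x)+\frac{\|x-x_0\|^2}{2\lambda}\Big\},\qquad P(\lambda)=\|p(\lambda)-x_0\|.$$
It is a standard property of the Yosida approximation that $P(\lambda)/\lambda=\|\nabla f(p(\lambda))\|$ is nonincreasing and at most $\|g_0\|$. The direction of the gradient method was compared with that of a regularization path in [10]. The following theorem compares distances. It shows that, on any one function without a minimizer, $r_k$ has the same order of growth for all stable order-optimal methods.

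**Theorem 2.2.** *Let $f\in\mathcal F_n$ and $\lambda_k=(k+1)^2$.*

(i) *If Algorithm 1 is stable with constant $C$, then $r_k\le10C^3P(\lambda_k)$. If also $f^*>-\infty$, then $\sum_{k\ge1}r_k^2/k^3<\infty$.*

(ii) *If Algorithm 1 is order-optimal with constant $D$, then $r_k\ge P(\lambda_k)/(8D)-\|g_0\|$.*

*Proof.* For $\lambda\ge1$, write $p=p(\lambda)$, $P=P(\lambda)$, $g=\nabla f(p)$, and $Q=\|p^+-x_0\|$. Then $x_0-p=\lambda g$ and $x_0-p^+=(\lambda+1)g$. Hence $P\le Q\le2P$ and $\|g_0\|\le\|g\|+P=Q$. For $i\le k$, (2.1) and (2.2) give
$$f^+(x_i)+\langle g_i,p^+-x_i^+\rangle\le f^+(p), \tag{2.9}$$
$$f^+(x_i)-f^+(p)\ge\langle g,x_i^+-p^+\rangle\ge\|g\|\,(Q-r_k-\|g_0\|). \tag{2.10}$$

(i) Take $\lambda=\lambda_k$. By (2.9) and (2.10), condition (2.4) holds with $z=p^+$ and $\eta_i=\|g\|(r_k+2P)$. Since $\sum_{i\le k}(2i+1)=\lambda$, we obtain
$$r_k^2\le4C^2P^2+8C^3P(r_k+2P)\le8C^3Pr_k+20C^3P^2 .$$
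This implies $r_k\le10C^3P$.

Let $V(\lambda)\ge f^*$ be the minimum value in the definition of $p(\lambda)$. Using $p(\lambda_k)$ as a trial point for $\lambda_{k+1}$ gives
$$V(\lambda_k)-V(\lambda_{k+1})\ge\tfrac12P(\lambda_k)^2(\lambda_k^{-1}-\lambda_{k+1}^{-1}).$$
Summing over $k$ proves the second assertion.

(ii) Take $\lambda=\lambda_k/(4D)$. If $\lambda<1$, then $P(\lambda_k)\le4D\|g_0\|$ and there is nothing to prove. Let $\lambda\ge1$, and suppose that $r_k+\|g_0\|<Q/2$. By (2.10),
$$f^+(x_i)-f^+(p)>\frac{Q^2}{2(\lambda+1)}\ge\frac{DQ^2}{\lambda_k},\qquad i\le k.$$
In view of (2.9), Lemma 2.1 applies with $z=p^+$ and $c=f^+(p)$. The resulting function violates (1.3) at $x_k$. Therefore $r_k+\|g_0\|\ge Q/2\ge P(\lambda)/2\ge P(\lambda_k)/(8D)$. □

## 3. Sharpness

We now show that the bounds of Section 2 are exact in two respects:

*Case 1: the decay of $\{\|g_k\|\}$ and $\{f(x_k)-f^*\}$.*

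*Case 2: the growth of $\{r_k\}$.*

Case 1 requires two elementary lemmas, which are used again in Section 4.

**Lemma 3.1.** *Let $q>0$, and let $\{\gamma_k\}$ be a rate with $\sum_{k\ge1}k^{q-1}\gamma_k=\infty$.*

(i) *For every $a>0$, the series still diverges when $\gamma_k$ is replaced by $\min\{\gamma_k,a(k+1)^{-q}\}$.*

(ii) *If $\gamma_k\to0$, there are positive integers $N_0,N_1,\dots$ with $N_{j+1}\ge2N_j$, $\gamma_{N_{j+1}}\le\gamma_{N_j}/2$, and $\sum_jN_j^q\gamma_{N_j}=\infty$.*

*Proof.* For any rate, $\sum k^{q-1}\gamma_k$ and $\sum2^{qm}\gamma_{2^m}$ converge or diverge together. After the replacement in (i), the terms of the second series are at least $\min\{2^{qm}\gamma_{2^m},a2^{-q}\}$. This proves (i).

For (ii), group the indices $m$ according to the integer $l$ with $2^{-l-1}<\gamma_{2^m}\le2^{-l}$. Each nonempty group is finite, and its largest member contributes at least the fraction $(1-2^{-q})/2$ of the group's sum. Keep these largest members, either for all even $l$ or for all odd $l$, so that the sum still diverges. The corresponding numbers $2^m$ are the $N_j$. □

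**Lemma 3.2.** *Let $\{s_k\}$ be a rate and let $w_0\le w_1\le\cdots$ tend to infinity, with $\sum_{i\ge1}s_i(w_i-w_{i-1})<\infty$. There is a convex $\varphi:\mathbb R\to\mathbb R$ with unattained infimum $0$ such that*
$$\varphi(w_k)=\sum_{i>k}s_i(w_i-w_{i-1}).$$
*Its envelope $f$ satisfies $f'(w_k-s_k)=-s_k$ and $f(w_k-s_k)=\varphi(w_k)+\frac12s_k^2$.*

*Proof.* Take the continuous function that has slope $-s_0$ on $(-\infty,w_0)$, has slope $-s_i$ on $(w_{i-1},w_i)$, and tends to $0$ at $+\infty$. It is convex and strictly decreasing, and $-s_k\in\partial\varphi(w_k)$. Now use (2.3). □

The extremal method is an accelerated gradient method in the three-sequence form of [16], with the auxiliary point rescaled about $x_0$. A factor slightly below one acts like the Tikhonov term in [3]. We also allow occasional factors above one.

**Algorithm 3.1.** Fix numbers $\rho_k$, with $\rho_0=1$, and let $\tau_k=3/(k+3)$. Put $v_0=x_{-1}^+=x_0$. For $k\ge0$, set
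$$z_k=x_0+\rho_k(v_k-x_0),\qquad x_k=(1-\tau_k)x_{k-1}^++\tau_kz_k,\qquad v_{k+1}=z_k-g_k/\tau_k .$$

This is a special case of Algorithm 1, and
$$x_k^+=(1-\tau_k)x_{k-1}^++\tau_kv_{k+1}. \tag{3.1}$$
We call $\{\rho_k\}$ *admissible* if there are integers $A_m\le B_m<A_{m+1}-2$, $m\ge1$, with $A_1=1$, such that:

- $\rho_{A_m}\in[0,2]$ and $\rho_{B_m+1}\in[0,1]$ for every $m$.
- $\frac{k+1}{k+2}\le\rho_k\le1$ for all other $k\ge1$. We call these indices *ordinary*.
- $\prod_{B_m+1<k<A_{m+1}}\rho_k\le\frac1{12}$ for every $m$.

**Lemma 3.3.** *If $\{\rho_k\}$ is admissible, then Algorithm 3.1 is stable with $C=14$ and order-optimal with $D=162$.*

*Proof.* Let $x^*$ minimize $f\in\mathcal F_n$. Put $\Delta=\|x_0-x^*\|$, $e_k=f(x_k)-f^*$, and $e_{-1}=0$. Apply (2.1) at $x=x_k$ with $y=x_{k-1}$ and with $y=x^*$, and combine the results with weights $1-\tau_k$ and $\tau_k$. For $k=0$ only the second inequality is needed. By (3.1),
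$$e_k-\tfrac12\|g_k\|^2\le(1-\tau_k)e_{k-1}+\tau_k\langle g_k,v_{k+1}-x^*\rangle .$$
Since $z_k=v_{k+1}+g_k/\tau_k$, this is equivalent to
$$E_k:=\frac{2e_k}{\tau_k^2}+\|v_{k+1}-x^*\|^2\le\frac{2(1-\tau_k)e_{k-1}}{\tau_k^2}+\|z_k-x^*\|^2. \tag{3.2}$$
In particular, $E_0\le\Delta^2$. For $k\ge1$ we have
$$\frac{(1-\tau_k)\tau_{k-1}^2}{\tau_k^2}=\frac{k(k+3)}{(k+2)^2}\le\frac{k+1}{k+2},\qquad z_k-x^*=\rho_k(v_k-x^*)+(1-\rho_k)(x_0-x^*).$$
At an ordinary index, convexity of the squared norm therefore gives
$$E_k-\Delta^2\le\rho_k(E_{k-1}-\Delta^2). \tag{3.3}$$
At every index $k\ge1$, the triangle inequality gives
$$\sqrt{E_k}\le\max\{1,\rho_k\}\sqrt{E_{k-1}}+\Delta. \tag{3.4}$$

Suppose that $E_{A_m-1}\le4\Delta^2$, as is true for $m=1$. By (3.3) and (3.4), $E_k\le25\Delta^2$ for $A_m\le k\le B_m$, and $E_k\le36\Delta^2$ for $B_m<k<A_{m+1}$. The product condition gives $E_{A_{m+1}-1}\le(1+\frac{35}{12})\Delta^2\le4\Delta^2$. By induction, $E_k\le36\Delta^2$ for all $k$.

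It follows that $e_k\le162\Delta^2/(k+3)^2$, $\|v_k-x_0\|\le7\Delta$, and $\|z_k-x_0\|\le14\Delta$. By (3.1), $x_k$ is a convex combination of $z_k$ and $v_0,\dots,v_k$. Thus $\|x_k-x_0\|\le14\Delta$. □

In the following example the points $x_k^+$ cross an almost flat piece of $\varphi$ and then rest at a kink. While they rest, the gradients balance a weak pull toward $x_0$. On solvable problems, the same pull offsets the next expansion.

**Theorem 3.1.** *Let $\{\gamma_k\}$ and $\{\zeta_k\}$ be rates, with $\sum k\gamma_k=\infty$. There are an admissible $\{\rho_k\}$ and a convex $\varphi:\mathbb R\to\mathbb R$ with unattained infimum $0$ such that Algorithm 3.1, applied to the envelope $f$ of $\varphi$ from $x_0=0$, satisfies*
$$|g_k|\le\gamma_k,\qquad\varphi(x_k^+)\le\zeta_k,\qquad k\ge0. \tag{3.5}$$
*Consequently, for every rate with $\sum k\sqrt{\varepsilon_k}=\infty$, some stable order-optimal method satisfies $f(x_k)-f^*\le\varepsilon_k$ for all $k$ on some $f\in\mathcal F_1$ without a minimizer.*

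*Proof.* By Lemma 3.1(i), we may assume that $\gamma_k\le\gamma_0/(k+1)^2$. Then
$$\gamma_k/\tau_k\le\gamma_0/(k+2),\qquad k\ge1. \tag{3.6}$$
Put $s_0=w_0=v_1=\gamma_0$. For $k\ge1$ we shall choose $s_k\in(0,\gamma_k]$ and $v_{k+1}\ge\gamma_0$, and define
$$w_k=(1-\tau_k)w_{k-1}+\tau_kv_{k+1},\qquad\rho_k=\frac{v_{k+1}-s_k/\tau_k}{v_k}. \tag{3.7}$$

Stage $m$ begins at an index $A=A_m$ with $v_A=w_{A-1}=:W\ge\gamma_0$, where $A_1=1$. Set $v_{k+1}=2W$ for $k=A,A+1,\dots$, up to and including the first index $B=B_m$ with $w_B\ge3W/2$. Such an index exists because $2W-w_k=W\prod_{i=A}^k(1-\tau_i)\to0$. Let $W'=w_B\in[3W/2,2W)$. For the remaining indices $k>B$ of the stage, set $v_{k+1}=W'$, so that $w_k=W'$.

These choices do not involve the slopes. Throughout the stage we may therefore define
$$s_k=\min\{\gamma_k,\ s_{A-1},\ 2^{-m}\zeta_B/W\}. \tag{3.8}$$
By (3.6) and (3.7), $\rho_A\in[0,2]$ and $\rho_{B+1}\in[0,1]$. At the other indices of the stage $v_{k+1}=v_k$, so
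$$\rho_k=1-\frac{s_k}{\tau_kv_k}\in\Big[\frac{k+1}{k+2},1\Big].$$
If the stage continued forever, we would have $1-\rho_k=(k+3)\gamma_k/(3W')$ for large $k$, and $\sum(1-\rho_k)$ would diverge. We can thus choose $A_{m+1}>B+2$ so that the product condition holds. Since $v_{A_{m+1}}=w_{A_{m+1}-1}=W'$, the next stage can begin.

The resulting $\{\rho_k\}$ is admissible and $\{s_k\}$ is a rate. The sequence $\{w_k\}$ is nondecreasing, and it is unbounded because $W'\ge3W/2$. Stage $m$ contributes to $\sum_{i>k}s_i(w_i-w_{i-1})$ only if $B_m>k$. By (3.8), its contribution is then at most $2^{-m}\zeta_{B_m}\le2^{-m}\zeta_k$. Lemma 3.2 now provides $\varphi$ and $f$ with $\varphi(w_k)\le\zeta_k$.

It remains to identify the run of the algorithm on $f$. We have $x_0=0=w_0-s_0$, so $g_0=-s_0$ and $x_0^+=v_1=w_0$. Suppose that the algorithm has produced $x_{k-1}^+=w_{k-1}$ and the prescribed $v_k$. By (3.7), $z_k=v_{k+1}-s_k/\tau_k$ and $x_k=w_k-s_k$. Hence $g_k=-s_k$ and $x_k^+=w_k$, and the algorithm produces the prescribed $v_{k+1}$. This proves (3.5).

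For the last assertion, take $\gamma_k=\sqrt{\varepsilon_k}$ and $\zeta_k=\varepsilon_k/2$. Then use $f(x_k)=\varphi(x_k^+)+\frac12g_k^2$ and Lemma 3.3. □

The rate $\{\zeta_k\}$ in Theorem 3.1 is arbitrary. Since $x_k^+$ is the proximal point of $\varphi$ at $x_k$, a stable extrapolated proximal method with unit parameter can have unbounded iterates and values $\varphi(x_k^+)$ that converge faster than any geometric sequence. So the first conclusion of Theorem 3.2 of [5] does not extend to all such methods, although the bound on their subgradients in Theorem 2.1(i) remains valid. As $f\le\varphi$, the example also shows that $f(x_k)$ cannot be replaced by $f(x_k^+)$ in Theorem 2.1(ii).

We turn to Case 2.

**Theorem 3.2.** *Let $\{R_k\}$ be positive and nondecreasing.*

(i) *If $\sum R_k^2/k^3<\infty$, there is an $f\in\mathcal F_1$, bounded below, on which every order-optimal method started at $0$ satisfies $r_k/R_k\to\infty$.*

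(ii) *If $\sum R_k^2/k^2<\infty$, there is a convex $\varphi:\mathbb R\to\mathbb R$, bounded below, on which the proximal point algorithm with unit parameter, started at $0$, satisfies $x_k/R_k\to\infty$.*

*Proof.* Let $q=2$ in (i) and $q=1$ in (ii). Monotonicity gives $\sum_m2^{-qm}R_{2^{m+1}}^2<\infty$. Choose $b_m\ge1$ with $\sum_m2^{-qm}b_m^2<\infty$ and $b_m/R_{2^{m+1}}\to\infty$. The function
$$\varphi(x)=\sum_{m\ge0}2^{-qm}b_m\max\{0,b_m-x\}$$
is finite, nonnegative, convex, and decreasing. Its subgradients at any $x<b_m$ are at most $-2^{-qm}b_m$. Let $2^m\le k<2^{m+1}$.

(i) Let $f$ be the envelope of $\varphi$ and let $p=p(\lambda_k)$. If $P(\lambda_k)<b_m/2$, then $p^+<b_m$. Since $f'(p)\in\partial\varphi(p^+)$, this would give $P(\lambda_k)=\lambda_k|f'(p)|\ge b_m$. Hence $P(\lambda_k)\ge b_m/2$, and Theorem 2.2(ii) gives the conclusion.

(ii) The iterates increase. If $x_k<b_m$, each of the first $k$ steps has length at least $2^{-m}b_m$, which is impossible. Hence $x_k\ge b_m$. □

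## 4. Applications

Stronger bounds hold when the method or the function is restricted. We consider:

- *The descent methods of* [5].
- *Momentum methods, including that of* [13].
- *Logistic regression with separable data.*

**Example 4.1.** *Descent Methods* [5]

Let $\varphi$ be proper, lower-semicontinuous, and convex on $\mathbb R^n$, with infimum $\varphi^*>-\infty$. We consider sequences in its domain that satisfy, for some $\kappa>0$ and all large $k$,
$$\kappa\|x_{k+1}-x_k\|^2\le\varphi(x_k)-\varphi(x_{k+1}). \tag{4.1}$$
The hypotheses of Theorem 3.2 of [5] imply (4.1) when the errors denoted there by $\varepsilon_{1,k}$ vanish, as they do in all three applications in that paper. The proximal point algorithm with unit parameter satisfies (4.1) with $\kappa=1$.

**Theorem 4.1.** *Let $\{\varepsilon_k\}$ be a rate.*

(a) *If (4.1) holds, then $\sum r_k^2/k^2<\infty$. If also $\varphi(x_k)-\varphi^*\le\varepsilon_k$ for all $k$ and $\sum\sqrt{\varepsilon_k/k}<\infty$, then $\{x_k\}$ converges to a minimizer.*

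(b) *If $\sum\sqrt{\varepsilon_k/k}=\infty$, there is a convex $\varphi:\mathbb R\to\mathbb R$ without a minimizer on which the proximal point algorithm with unit parameter, started at $0$, satisfies $\varphi(x_k)-\varphi^*\le\varepsilon_k$ for all $k$.*

*Proof.* (a) The step lengths are square summable, so the first assertion follows from Hardy's inequality. For large $m$, (4.1) and the Cauchy–Schwarz inequality give
$$\sum_{2^m\le k<2^{m+1}}\|x_{k+1}-x_k\|\le(2^m\varepsilon_{2^m}/\kappa)^{1/2}.$$
The right-hand side is summable by the condensation test. Thus $\{x_k\}$ converges. Its limit is a minimizer, because $\varepsilon_k\to0$ and $\varphi$ is lower-semicontinuous.

(b) Apply both parts of Lemma 3.1 with $q=\frac12$ and $\gamma_k=\sqrt{\varepsilon_k}$, decreasing $\varepsilon_k$ if necessary. Put $N_{-1}=-1$. Set $s_k=\frac12(\varepsilon_{N_j}/N_j)^{1/2}$ for $N_{j-1}<k\le N_j$, and let $w_k=s_1+\dots+s_k$, with $w_0=0$. Since $N_j-N_{j-1}\ge N_j/2$, we have $w_k\to\infty$. For $N_{j-1}<k\le N_j$,
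$$\sum_{i>k}s_i^2\le\tfrac14\sum_{l\ge j}\varepsilon_{N_l}\le\varepsilon_{N_j}\le\varepsilon_k .$$
Take $\varphi$ from Lemma 3.2. Its proximal point at $w_{k-1}=w_k-s_k$ is $w_k$, so $x_k=w_k$. □

The growth bound in (a) is sharp by Theorem 3.2(ii).

**Example 4.2.** *Momentum Methods*

**Algorithm 4.1.** Given $f\in\mathcal F_n$ and $x_{-1}^+=x_0$, set
$$x_{k+1}=x_k^++\beta_k(x_k^+-x_{k-1}^+),\qquad k\ge0.$$

The numbers $\beta_k$ may depend on the run, so adaptive restarts are allowed. When $f$ is the envelope of $\varphi$, this is an accelerated proximal point algorithm of the type introduced in [9], and $f^+(x_k)=\varphi(x_k^+)$.

By Nesterov's method we mean the choice $\beta_k=k/(k+3)$. It coincides with Algorithm 3.1 if there we take $\rho_k=1$ and $\tau_k=2/(k+2)$. Inequality (3.2) then gives $E_k\le\Delta^2$, which recovers the known fact that (1.2) and (1.3) hold with $C=D=2$.

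**Theorem 4.2.** *Let $\{\varepsilon_k\}$ be a rate.*

(a) *Suppose that $0\le\beta_k\le k/(k+\alpha)$ for some $\alpha>1$. If $f\in\mathcal F_n$ is bounded below and has no minimizer, then $\sum\sqrt{f^+(x_k)-f^*}=\infty$, and hence $\sum\sqrt{f(x_k)-f^*}=\infty$.*

(b) *If $\beta_k=k/(k+3)$ and $\sum\sqrt{\varepsilon_k}=\infty$, there is an $f\in\mathcal F_1$ without a minimizer such that, from $x_0=0$, $f(x_k)-f^*\le\varepsilon_k$ for all $k$.*

(c) *If $\beta_k=k/(k+1)$, the conclusion of (b) holds for every rate. In particular, stability cannot be omitted from Theorem 2.1.*

*Proof.* (a) Put $d_k=x_k^+-x_{k-1}^+$ and $a_k=f^+(x_k)-f^*$. Then $d_{k+1}=\beta_kd_k-g_{k+1}$, and (2.1) gives the familiar energy inequality (compare [6])
$$a_k-a_{k+1}\ge\langle d_{k+1}-\beta_kd_k,d_{k+1}\rangle\ge\tfrac12\|d_{k+1}\|^2-\tfrac12\beta_k^2\|d_k\|^2 .$$
Let $u_k=(a_k+\frac12\|d_k\|^2)^{1/2}$ and $\beta=k/(k+\alpha)$. Since $u_k\ge\sqrt{a_k}$,
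$$u_{k+1}^2\le\beta^2u_k^2+(1-\beta^2)a_k\le\big(\beta u_k+(1-\beta)\sqrt{a_k}\big)^2 .$$
Thus $(k+\alpha)u_{k+1}\le ku_k+\alpha\sqrt{a_k}$. Summation yields
$$(\alpha-1)\sum_{k\ge1}u_k\le\alpha\sum_{k\ge0}\sqrt{a_k}.$$
If the right-hand side were finite, $\{x_k^+\}$ would converge, and its limit would minimize $f$.

For (b) and (c) we choose a rate $\{s_k\}$ and define
$$d_0=s_0,\qquad d_{k+1}=\beta_kd_k+s_{k+1},\qquad w_k=d_0+\dots+d_k. \tag{4.2}$$
Suppose that $\sum d_k=\infty$ and $\sum s_kd_k<\infty$, and take $f$ from Lemma 3.2. By induction, Algorithm 4.1 started at $0$ gives $x_k=w_k-s_k$ and $x_k^+=w_k$. Since $d_k\ge s_k$,
$$f(x_k)-f^*\le\sum_{i\ge k}s_id_i. \tag{4.3}$$

(b) For $N\ge1$, let $\{d_k^N\}$ solve (4.2) with the input $s_k=1$ for $k\le N$ and $s_k=0$ for $k>N$. Then $d_0^N=1$, $d_k^N=(k+3)/4$ for $1\le k\le N$, and
$$d_k^N=\frac{N(N+1)(N+2)(N+3)}{4k(k+1)(k+2)},\qquad k\ge N.$$
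It follows that
$$\sum_{i\le k}d_i^N\le2k^2\quad(k\ge1),\qquad\sum_{i\ge k}d_i^N\le\frac{3N^4}{k^2}\quad(k\ge N),\qquad\frac{N^2}8\le\sum_{i\ge0}d_i^N\le5N^2. \tag{4.4}$$

By Lemma 3.1 with $q=1$, we may assume that $\sqrt{\varepsilon_k}\le1/(k+1)$ and choose integers $N_j$ such that
$$N_{j+1}\ge2N_j,\qquad\varepsilon_{N_{j+1}}\le\varepsilon_{N_j}/4,\qquad\delta_j:=N_j\sqrt{\varepsilon_{N_j}}\le1,\qquad\sum_j\delta_j=\infty .$$
Define
$$\tilde\delta_j=\sum_{l\ge0}2^{-|j-l|}\delta_l,\qquad b_j=\delta_j^2/\tilde\delta_j\le\delta_j,\qquad s_k=\frac14\sum_{j:\,N_j\ge k}\frac{b_j}{N_j^2}.$$
Then $\{s_k\}$ is a rate and, by linearity, $d_k=\frac14\sum_jb_jN_j^{-2}d_k^{N_j}$.

With $T_J=\sum_{j\le J}\delta_j$, we have $\sum_{j\le J}\tilde\delta_j\le3T_J+2$. The Cauchy–Schwarz inequality gives $\sum_{j\le J}b_j\ge T_J^2/(3T_J+2)\to\infty$. Hence $\sum d_k=\infty$ by (4.4).

Now let $N_{j-1}<k\le N_j$, where $N_{-1}=-1$, and let $m\ge j$. By (4.4),
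$$N_l^{-2}\sum_{i=k}^{N_m}d_i^{N_l}\le
\begin{cases}12\cdot4^{-(j-l)},&l<j,\\5,&j\le l\le m,\\2\cdot4^{-(l-m)},&l>m.\end{cases}$$
Each of these bounds is at most $6\cdot2^{m-j}2^{-|m-l|}$. Therefore $\sum_{i=k}^{N_m}d_i\le\frac32\,2^{m-j}\tilde\delta_m$, and
$$\sum_{i\ge k}s_id_i=\frac14\sum_{m\ge j}\frac{b_m}{N_m^2}\sum_{i=k}^{N_m}d_i\le\frac38\sum_{m\ge j}2^{m-j}\varepsilon_{N_m}\le\frac34\,\varepsilon_{N_j}\le\varepsilon_k .$$
Together with (4.3), this proves (b).

(c) Take $s_k=2^{-k-1}\min\{1,\varepsilon_k\}$. By (4.2), $d_k\le\sum_is_i\le1$ for all $k$, and $d_k\ge s_1/k$ for $k\ge1$. Thus $\sum d_k=\infty$, and the right-hand side of (4.3) is at most $\varepsilon_k$. □

**Example 4.3.** *Logistic Regression*

Let $y_1,\dots,y_N\in\mathbb R^n$ satisfy $\|y_j\|\le1$, and suppose that some vector has a positive inner product with all of them. Then
$$f(x)=\frac1N\sum_{j=1}^N\log\big(1+e^{-\langle y_j,x\rangle}\big) \tag{4.5}$$
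belongs to $\mathcal F_n$ and has the unattained infimum $0$.

**Theorem 4.3.** *For every function (4.5), every starting point, and every fixed-step method that is stable with constant $C$,*
$$\limsup_{k\to\infty}k^2f(x_k)\ge\frac1{9C^3}.$$

*Proof.* The inequality $t/(1+t)\le\log(1+t)$ for $t>0$ gives $\|\nabla f\|\le f$. Hence $\log f$ is 1-Lipschitz. Suppose that $f(x_k)\le a/k^2$ for all large $k$. Then
$$r_k\ge\log\big(f(x_0)/f(x_k)\big)\ge2\log k-O(1).$$
Moreover, $\{\|g_k\|\}$ is bounded by a rate that equals $a/k^2$ for large $k$. By (2.8), $r_k\le18C^3a\log k+O(1)$. Therefore $a\ge1/(9C^3)$. □

Thus no stable fixed-step method achieves $o(1/k^2)$ on any strictly separable data set. Stepsizes adapted to the run can give much faster rates on losses of this type [11], and Theorem 2.1 does not cover them. The coefficients of the extremal method in Theorem 3.1 depend on the prescribed rate. We do not know whether a single stable method attains every rate with $\sum k\sqrt{\varepsilon_k}=\infty$.
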